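# Capturing Ridge Functions of Arbitrary Smoothness from Point Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge function $f(x)=g(a\cdot x)$ on $[0,1]^N$ can be recovered from few point values when $a$ is nonnegative and compressible. Cohen, Daubechies, DeVore, Kerkyacharian and Picard proved this for profiles $g\in C^s$ with $s>1$, and left open the case of non-monotone profiles with $s\le1$. We treat every $s>0$. Suppose that $a$ is bounded in weak $\ell_q$, and that $N>2L$ is polynomial in the number $L$ of queries. We show that, up to logarithmic factors, the optimal deterministic error is
$$L^{-s}+L^{-(1/q-1)\beta(s)},\qquad \beta(s)=\min\Big\{1,\ s,\ \frac{4s^2}{1+s}\Big\}.$$
Thus the rate changes form at $s=1/3$ as well as at $s=1$. For $s>1$ we also improve the known upper bound, replacing its factor $\log(N/L)$ by $\log(N/L)/\log\log(N/L)$. The improved bound is optimal up to constants when $\log N$ is at least a fixed power of $L$.

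## 1 Introduction

We consider the uniform approximation of a function $f$ on $\Omega=[0,1]^N$ from adaptively chosen point values. When $N$ is large, smoothness alone does not make this feasible, and some structure must be assumed. One of the simplest models is the ridge function $f(x)=g(a\cdot x)$, in which neither the profile $g$ nor the direction $a$ is known.

Cohen, Daubechies, DeVore, Kerkyacharian and Picard [3] showed that this model is tractable when $a\ge0$. Later work has mostly concerned directions of unknown sign. These can be handled under nondegeneracy conditions on the derivative of $g$ [8, 13] or for analytic profiles [16], while in general the curse of dimensionality returns [7, 14]. To our knowledge, the estimates of [3] have remained the best deterministic ones for nonnegative directions.

We use the classes of [3]. Fix $0<q<1$ and $M_1\ge1$, and put $r:=1/q-1$. Let $K$ be the set of $a\in\mathbb R^N$ such that
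$$a_i\ge0,\qquad \sum_i a_i=1,\qquad a_j^*\le M_1j^{-1/q}\quad(1\le j\le N),$$
where $a^*$ is the decreasing rearrangement of $a$. For an integer $m$ with $m<s\le m+1$, the norm $\|g\|_{C^s}$ is the sum of the uniform norms of $g,\dots,g^{(m)}$ on $[0,1]$ and the Hölder seminorm of order $s-m$ of $g^{(m)}$. The class $\mathcal R=\mathcal R(s,q;M_0,M_1)$ consists of the functions $g(a\cdot x)$ with $a\in K$ and $\|g\|_{C^s}\le M_0$. Let $E_L$ be the infimum of the worst case errors over $\mathcal R$, in $C(\Omega)$, of deterministic algorithms that make at most $L$ exact adaptive queries. Finally, set
$$\lambda:=\log(e+N/L).$$

The main theorem of [3], Theorem 3.2 there, gives
$$E_L\lesssim L^{-s}+(\lambda/L)^r,\qquad s>1. \tag{1.1}$$
Two questions about this estimate are raised in [3]. The first is whether the restriction $s>1$ can be removed. Their algorithm linearizes $g$, and for $s\le1$ they obtain a result only when $g$ is monotone. The second is whether the factor $\lambda$ is optimal.

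We answer both. Our upper bounds are
$$E_L\lesssim L^{-s}+\begin{cases}\Big(\dfrac{\lambda}{L\log(1+\lambda)}\Big)^{r}, & s>1,\\[2mm] (\lambda/L)^{rs}, & 1/3<s\le1,\\[1mm] (\log NL)^{C}\,L^{-4rs^2/(1+s)}, & 0<s\le1/3.\end{cases} \tag{1.2}$$
For $N>2L\ge4$ we prove the lower bounds
$$E_L\gtrsim L^{-s}+\min\Big\{1,\frac{\log N}{L\log L}\Big\}^{r\min(s,1)},\qquad s>0, \tag{1.3}$$
$$E_L\gtrsim(\log L)^{-C}\,L^{-4rs^2/(1+s)},\qquad 0<s\le1/3. \tag{1.4}$$
Hence every power of $L$ in (1.2) is optimal. In particular, the second line of (1.2), which is the natural extension of (1.1), is false when $s<1/3$ and $r<(1+s)/(4s)$. Logarithmic gaps remain in some ranges of $N$; they are listed in §6.

The first line of (1.2) relies on positivity. For signed vectors, the Gelfand widths found in [10] show that deterministic linear measurements cannot avoid the factor $\lambda$. Randomized adaptive measurements can reduce it [12], but their guarantee holds with high probability for each fixed input, rather than for all inputs.

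After some preliminaries in §2, we give the algorithm for $s\le1$ in §3 and the one for $s>1$ in §4. The lower bounds are proved in §5, and §6 contains concluding remarks.

## 2 Approximation preliminaries

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s,q,M_1$. We write $\mathbf 1=(1,\dots,1)$. For a set $U$ of indices, $\mathbf 1_U$ is its indicator vector, $z_U$ is the restriction of $z$ to $U$, and $z(U):=\sum_{i\in U}z_i$. The vector with entries $|z_i|$ is denoted by $|z|$.

For integers $L\ge S\ge 2$ there is a linear quasi-interpolant $Q_L$ which uses only the values $g(i/L)$, reproduces constants, and satisfies
$$\|g-Q_Lg\|_\infty\le C_S\|g\|_{C^s}L^{-s}\quad(s\le S),\qquad \|Q_Lg\|_\infty\le C_S\max_i|g(i/L)|; \tag{2.1}$$
see [6] and [3, §2].

Comparison with integrals shows that every $a\in K$ satisfies
$$\sum_{j>k}a_j^*\le \frac{M_1k^{-r}}r,\qquad \nu(\theta):=\sum_i\min\{1,a_i/\theta\}\le\frac{(M_1/\theta)^q}{1-q}. \tag{2.2}$$
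A family of disjoint sets $U$ with $a(U)\ge\theta$ has at most $\nu(\theta)$ members.

We shall count queries with the function $\psi(k,d):=k\log(e+d/k)$. It increases in both variables, and $\psi(\alpha k,d)\le\alpha\log(e/\alpha)\psi(k,d)$ for $0<\alpha\le1$. Therefore its sum over a geometric progression of values of $k$ is bounded by a constant times the largest term.

We also need the fact, observed in [5], that random sensing matrices tolerate the loss of some of their rows.

**Lemma 2.1** *There are absolute constants $C$ and $0<\beta_0<1/2$ with the following property. For all integers $n,d\ge1$ there are $\phi_1,\dots,\phi_m\in\{-1,1\}^d$, with $m\le C\min\{d,\psi(n,d)\}$, such that*
$$\Big(\frac1m\sum_i|\phi_i\cdot z|^2\Big)^{1/2}\le2\Big(\|z\|_2+\frac{\|z\|_1}{\sqrt n}\Big), \tag{2.3}$$
$$\|z\|_2\le3\Big(\max_{i\in G}|\phi_i\cdot z|+\frac{\|z\|_1}{\sqrt n}\Big) \tag{2.4}$$
*for every $z\in\mathbb R^d$ and every set $G$ of at least $(1-\beta_0)m$ indices.*

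**Proof:** Suppose first that $n\le d$. By [11, Theorem 9.2], an $m'\times d$ matrix $\Phi$ of independent random signs satisfies
$$\tfrac12m'\|z\|_2^2\le\|\Phi z\|_2^2\le\tfrac32m'\|z\|_2^2\quad\text{for all $n$-sparse }z$$
with probability at least $1-\varepsilon$, provided $m'\ge C(n\log(ed/n)+\log(2/\varepsilon))$. Take $m$ to be a large multiple of $n\log(ed/n)$. Any fixed set of at least $m/2$ rows then fails to have this property with probability at most $2e^{-cm}$. There are at most $(e/\beta_0)^{\beta_0m}$ sets $G$, so for small $\beta_0$ some draw works for all of them.

Split $z$ into blocks $z_0,z_1,\dots$ of $n$ entries, in decreasing order of magnitude. Since $\sum_{j\ge1}\|z_j\|_2\le\|z\|_1/\sqrt n$, the triangle inequality gives (2.3) and (2.4). When $n=d$ there is only one block and the $\ell_1$ terms are not needed. The same matrix therefore serves for $n>d$. □

## 3 An adaptive query algorithm for $0<s\le1$

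In this section $0<s\le1$, and we normalize $M_0=1$, so that $|g(t)-g(t')|\le|t-t'|^s$. Such a profile can be neither linearized nor inverted. We shall use it instead to perform a weaker operation.

Put $\kappa:=10^{-1/s}$. A *cut* takes a vector $v\in\Omega$ and an interval $J=[\alpha,\alpha+R]$. It returns a closed subinterval of length $(1-\kappa)R$ which contains $a\cdot v$ whenever $J$ does. We call the cut *$(t,\eta)$-admissible* if
$$R\ge\eta\max\{1,|\alpha|/t\}.$$

The first lemma realizes cuts by point queries. As in the baby-step giant-step method, $n$ stored values and $T$ new values give the resolution of a grid with $nT$ points.

**Lemma 3.1** *Let $0<\eta\le1$, $0<t\le t_0\le1/2$ and $0<h_0\le\eta/10$. Suppose that $g(t_0)$ and $g(t_0+h_0)$ are known and differ in absolute value by $\Delta_0>0$. Let $n,T$ be positive integers with $(nT)^s\ge h_0^s/\Delta_0$, and put $P:=\log_2(h_0^s/\Delta_0)$. Then any $m$ adaptively chosen $(t,\eta)$-admissible cuts can be made with at most*
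$$2(n+1)(P+1)+(T+1)(m+P)$$
*queries in $\Omega$.*

**Proof:** We maintain a *probe*, namely a pair of queried points $x$ and $x+h\mathbf 1$, with increment $\Delta:=|f(x+h\mathbf 1)-f(x)|$. Initially $x=t_0\mathbf 1$ and $h=h_0$. Define
$$G(u):=\frac{g(a\cdot x+u)-g(a\cdot x)}{g(a\cdot x+h)-g(a\cdot x)},$$
so that $G(0)=0$ and $G(h)=1$.

The procedure may find two points which differ by $h'\mathbf 1$, with $0<h'\le\kappa h$, and at which the values of $f$ differ by at least $\Delta/5$. These points then replace the probe. A replacement at least doubles $\Delta/h^s$, and this ratio never exceeds $1$. Hence there are at most $P$ replacements, and $(nT)^s\ge h^s/\Delta$ holds throughout.

For each new probe, we query $G$ at the left nodes $i\kappa h/n$ and the right nodes $h-i\kappa h/n$, $0\le i\le n$. If $G>1/5$ at a left node or $G<4/5$ at a right node, then that node and the corresponding endpoint give a replacement. We may thus assume that neither occurs.

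To make a cut, let $\mu:=h/R$ and $y:=\mu(a\cdot v-\alpha)$. Then $a\cdot v\in J$ means $y\in[0,h]$. We query $f$ at
$$x+\mu(v-\alpha\mathbf 1)+u_i\mathbf 1,\qquad u_i:=\frac{i\kappa h}{nT},\quad0\le i\le T,$$
which gives the values $G(y+u_i)$. If two of them differ by at least $1/5$, we replace the probe and begin this cut again. Suppose that this does not happen.

If $y\in[0,\kappa h]$, there is a left node in $[y,y+\kappa h/n]$, and some $y+u_i$ lies within $\kappa h/(nT)$ of it. Consequently
$$G(y+u_i)\le\frac15+\frac1\Delta\Big(\frac{\kappa h}{nT}\Big)^s\le\frac3{10},$$
and so $G(y)<1/2$. In the same way, $y\in[h-\kappa h,h]$ implies $G(y)>1/2$. We may therefore remove the left fraction $\kappa$ of $J$ if $G(y)\ge1/2$, and the right fraction otherwise. This gives the stated number of queries.

It remains to check that the queries lie in $\Omega$. By admissibility, $\mu\le h/\eta$ and $\mu|\alpha|\le th/\eta$. So the $i$th coordinate of each query made with the current probe lies in $[x_i-th/\eta,\ x_i+3h/\eta]$. The sum of $h/\eta$ over all probes is at most $1/9$. All coordinates therefore stay in $[8t/9,5/6]$. □

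We next recover a vector from cuts. The error is halved repeatedly by centering the measurements at the current estimate, an idea used for one-bit measurements in [2].

**Lemma 3.2** *Let $U$ be a set of $d\ge1$ indices and let $p\ge1$. Suppose that we know $b\ge0$ and $A>0$ with $\|(a-b)_U\|_1\le A$. Then $a_U$ can be found to accuracy $A/\sqrt p$ in $\ell_2$ with at most $C\min\{\psi(p,d),\psi(d,p)\}$ cuts. Each of them has $R\ge cA/\sqrt p$ and $|\alpha|\le b(U)+CA$.*

**Proof:** All vectors in this proof are restricted to $U$. Starting from $[b(U)-A,b(U)+A]$, we use $C\log(2p)$ cuts to find $a(U)$ within $A/(48\sqrt p)$.

Let $\rho$ run through $A,A/2,A/4,\dots$ as long as $\rho>A/\sqrt p$. Suppose that we have $u$ with
$$\|u-b\|_1\le A,\qquad\|a-u\|_2\le\rho.$$
Initially $u=b$ will do. Apply Lemma 2.1 with $n=(24A/\rho)^2$, so that $2A/\sqrt n=\rho/12$. By (2.3), all but at most $\beta_0m/2$ indices satisfy $|\phi_i\cdot(a-u)|\le(18/\beta_0)^{1/2}\rho$. Call these indices good.

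The vector $v_i:=(\phi_i+\mathbf 1_U)/2$, extended by zero, lies in $\Omega$, and $\phi_i\cdot a=2a\cdot v_i-a(U)$. Thus we can specify for each $i$ an interval of length $C\rho$ which contains $a\cdot v_i$ if $i$ is good. A bounded number of cuts reduces its length to at most $\rho/48$. We obtain numbers $y_i$ with $|\phi_i\cdot a-y_i|\le\rho/24$ for all good $i$.

Choose any $u'$ with $\|u'-b\|_1\le A$ such that $|\phi_i\cdot u'-y_i|\le\rho/24$ for all but at most $\beta_0m/2$ indices. The vector $a$ is one such choice. By (2.4),
$$\|a-u'\|_2\le3(\rho/12+\rho/12)=\rho/2,$$
and we continue with $u'$.

The number of cuts is at most $C\log(2p)+C\sum_{1\le4^j\le p}\min\{d,\psi(4^j,d)\}$, which satisfies both stated bounds. The bound on $R$ follows from the construction, and the bound on $\alpha$ from $|\phi_i\cdot u|\le b(U)+A$. □

If $g$ varies only near an endpoint of $[0,1]$, then $t$ is small and large values of $a\cdot v$ can be cut only coarsely. The following estimate is adapted to this restriction. For $0<w\le1$ we write $k_w:=w^{-1/r}$.

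**Lemma 3.3** *There is $c_1\in(0,1]$ such that the following holds. Let $w$ be a power of two with $w\le t\le1/2$, and let $\eta:=c_1w/\sqrt{k_w}$. With at most $C\psi(k_w,N)$ cuts, all $(t,\eta)$-admissible, one can find $b\in K$ such that*
$$|a-b|\cdot x\le\frac w{16}\Big(1+\frac{a\cdot x}t\Big),\qquad x\in\Omega. \tag{3.1}$$

**Proof:** Let $\omega$ run through $2,1,\dots,w/8$, and put $\tau:=\max\{t,2\omega\}$. Suppose that $b\in K$ satisfies
$$|a-b|\cdot x\le\omega(1+a\cdot x/\tau),\qquad x\in\Omega. \tag{3.2}$$
For $\omega=2$ this holds for every $b\in K$. We shall find $b'\in K$ which satisfies (3.2) with $\omega/2$ and the same $\tau$. Since decreasing $\tau$ weakens (3.2), iteration then gives (3.1). Note that (3.2) and $\omega\le\tau/2$ imply
$$a\cdot x\le2b\cdot x+\tau,\qquad1+b\cdot x/\tau\le\tfrac32(1+a\cdot x/\tau). \tag{3.3}$$

*Grouping the coordinates.* Let $k\ge1$ be the least power of two with $M_1k^{-r}/r\le\omega/8$. Then $k\le C\omega^{-1/r}\le Ck_w$. Let $\Lambda$ index the $\min\{k,N\}$ largest entries of $b$, and let $U_0$ be its complement. The level of $i\in\Lambda$ is the integer $l(i)\ge0$ with
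$$2^{l(i)}\le1+kb_i/\tau<2^{l(i)+1}.$$
Call $i$ large if $2^{l(i)}>k$, in which case $b_i\ge\tau$. For each $l$ with $2^l\le k$, divide the indices of level $l$ into groups of size $k2^{-l}$, allowing one smaller group. If $l(U)$ is the level of the group $U$, then
$$\sum_U2^{-l(U)}\le\frac{|\Lambda|}k+\sum_{l\ge0}2^{-l}\le3. \tag{3.4}$$

*Constructing $b'$.* Each group $U$, and also $U=U_0$, has $b(U)\le2\tau$. By (3.2) and (3.3), $\|(a-b)_U\|_1\le6\omega$. We apply Lemma 3.2 with $A=6\omega$ and $p=288^2k$ to each nonempty one of these sets, and find $a_U$ within $\omega/(48\sqrt k)$ in $\ell_2$.

For large $i$, the same inequalities give $|a_i-b_i|\le4\omega b_i/\tau\le2b_i$. A bounded number of cuts with $v=e_i$ finds $a_i$ within $\omega b_i/(48\tau)$.

Let $b'$ be any element of $K$ which agrees with all these estimates to the same accuracies; $a$ is one such element. Then $z:=a-b'$ satisfies
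$$\|z_U\|_2\le\frac\omega{24\sqrt k},\qquad|z_i|\le\frac{\omega b_i}{24\tau}\quad(i\text{ large}).$$

*The error.* Separating the positions of the $k$ largest entries of $a$ and of $b'$, we obtain from (2.2)
$$\|z_{U_0}\|_1\le\sqrt{2k}\,\|z_{U_0}\|_2+\omega/4\le5\omega/16.$$
For $x\in\Omega$, the Cauchy–Schwarz inequality and (3.4) give, with the sum taken over the groups,
$$\sum_U\|x_U\|_2\le\Big(3\sum_{i\in\Lambda}2^{l(i)}x_i\Big)^{1/2}\le\big(3k(1+b\cdot x/\tau)\big)^{1/2}.$$
So the groups contribute at most $\frac\omega{12}(1+b\cdot x/\tau)$ to $|z|\cdot x$. The large indices contribute at most $\frac\omega{24}b\cdot x/\tau$. Using (3.3), we conclude that
$$|z|\cdot x\le\frac{5\omega}{16}+\frac\omega8\Big(1+\frac{b\cdot x}\tau\Big)\le\frac\omega2\Big(1+\frac{a\cdot x}\tau\Big).$$

*Admissibility.* Since $w\le t$ and $\omega\ge w/8$, we have $\omega\ge w\tau/(8t)$. The cuts from Lemma 3.2 therefore have $R\ge c(w/\sqrt{k_w})(\tau/t)$ and $|\alpha|\le C\tau$. Those for a large index have $R\ge cwb_i/t$ and $|\alpha|\le3b_i$, where $b_i\ge t$. All are admissible if $c_1$ is small enough.

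*The number of cuts.* The set $U_0$ costs at most $C\psi(k,N)$, and a group of level $l$ costs at most $Ck2^{-l}(1+l)$. Hence the groups and the large indices together cost at most $Ck+C\sum_{i\in\Lambda}l(i)$. If $b_i$ has rank $j\le k$, the choice of $k$ gives $kb_i/\tau\le r(k/j)^{1/q}$. Thus $l(i)\le C\log(ek/j)$, and $\sum_{i\in\Lambda}l(i)\le Ck$. One step therefore costs at most $C\psi(\omega^{-1/r},N)$. Summation over $\omega$ completes the proof. □

We can now describe the algorithm. It depends on an integer $\ell\ge2$, and we put
$$\delta:=2^{-\ell},\qquad k:=\delta^{-1/r},\qquad\gamma:=\frac{1+s}{2s},\qquad n:=\Big\lceil\sqrt{(\delta^{-1}+k^\gamma)\log(2N)}\Big\rceil.$$

**QSTEP1: Query the diagonal.** We ask for $f(i\delta\mathbf 1)=g(i\delta)$, $0\le i\le2^\ell$. The *depth* of a dyadic interval $[u,u+w]\subset[0,1]$ is $\min\{u,1-u-w\}$. We call the interval *steep* if $w\ge\delta$, its depth is positive, and $|g(u+w)-g(u)|\ge\delta^s/\ell$. The next two steps are performed for each $w$ that is the length of a steep interval.

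**QSTEP2: Find a probe.** Choose a steep interval of length $w$ whose depth $t_w$ is largest. Then $w\le t_w\le1/2$. The function $f(\mathbf 1-x)$ has direction $a$ and profile $g(1-\cdot)$. Working with it if necessary, we may assume that the interval is $[t_w,t_w+w]\subset[0,1/2]$.

Let $\eta$ be as in Lemma 3.3. Bisect the interval repeatedly, keeping a half with the larger absolute increment, until its length $h_0$ lies in $(\eta/20,\eta/10]$. The final increment satisfies $\Delta_0\ge\delta^sh_0/(\ell w)$, so
$$(h_0^s/\Delta_0)^{1/s}\le C\ell^{1/s}(w/\delta)k_w^{\gamma-1}. \tag{3.5}$$

**QSTEP3: Locate the direction.** Run the procedure of Lemma 3.3 with $t=t_w$. Its cuts are made by Lemma 3.1, with $T:=\lceil(h_0^s/\Delta_0)^{1/s}/n\rceil$.

**RSTEP: Reconstruct.** Return any $\hat f(x)=\hat g(\hat a\cdot x)$ in $\mathcal R$ which agrees with all queried values.

Every choice above is made by a fixed rule that depends only on the values received.

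**Theorem 3.4** *Let $0<s\le1$. For every $f\in\mathcal R$, the algorithm gives $\|f-\hat f\|_{C(\Omega)}\le6M_0\delta^s$. With $B:=2+1/s$, its number of queries is at most*
$$C\Big(\delta^{-1}+\psi(k,N)+\ell^Bk^{\gamma/2}\sqrt{\log(2N)}\Big), \tag{3.6}$$
*and the last term can be omitted if $s>1/3$. Consequently, for all $N,L\ge2$,*
$$E_L\le CM_0\big(L^{-s}+(\lambda/L)^{rs}\big),\qquad1/3<s\le1, \tag{3.7}$$
$$E_L\le CM_0\big(L^{-s}+(\log NL)^CL^{-4rs^2/(1+s)}\big),\qquad0<s\le1/3. \tag{3.8}$$

**Proof:** The algorithm runs identically on $f$ and on $\hat f$. For each $w$ used, (3.1) therefore holds for both $a$ and $\hat a$, with the same $b$. If $a\cdot x\le t_w$, then (3.3) gives $b\cdot x\le2t_w$ and then $\hat a\cdot x\le5t_w$. Applying (3.1) twice, and using the symmetry between $a$ and $\hat a$, we find
$$|(a-\hat a)\cdot x|\le w/2\quad\text{whenever }x\in\Omega\text{ and }\min\{a\cdot x,\hat a\cdot x\}\le t_w. \tag{3.9}$$

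Fix $x\in\Omega$, and let $y\le y'$ be the numbers $a\cdot x$ and $\hat a\cdot x$ in increasing order. Suppose that $[y,y']$ contains a steep interval, of length $w$. Its depth is at most $t_w$, so $y\le t_w$ or $1-y'\le t_w$. Applying (3.9) to $x$ or to $\mathbf 1-x$ gives $y'-y\le w/2$, a contradiction. Hence $[y,y']$ contains no steep interval.

If $[y,y']$ contains no point $i\delta$ of $(0,1)$, its length is at most $\delta$. Otherwise, the first and last such points are within $\delta$ of $y$ and $y'$ respectively. The interval between them splits into at most $2\ell$ dyadic intervals of length at least $\delta$ and positive depth, none of which is steep. In both cases $|g(y)-g(y')|\le4\delta^s$. Since $g$ and $\hat g$ agree on the grid, $\|g-\hat g\|_\infty\le2\delta^s$. This proves the error bound.

We now count the queries for one value of $w$. The number of bisections is at most $C\ell$, and by (3.5) so is the number $P$ in Lemma 3.1. The number of cuts is at most $C\psi(k_w,N)\le Ck_w\log(2N)$. Lemma 3.1 and (3.5) give the bound
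$$C\Big(\ell n+\psi(k_w,N)+\frac{\ell^{1+1/s}\log(2N)}n\cdot\frac w\delta k_w^\gamma\Big).$$
The quantity $(w/\delta)k_w^\gamma$ is monotone in $w\in[\delta,1]$, so it is at most $\delta^{-1}+k^\gamma$. Summing over $w$ and adding QSTEP1, we obtain at most $C(\delta^{-1}+\psi(k,N)+\ell^Bn)$ queries.

Since $k=2^{\ell/r}$ and $\log(2N)\le C\ell\log(e+N/k)$, we have
$$\ell^B\sqrt{\delta^{-1}\log(2N)}\le\delta^{-1}+\ell^{2B}\log(2N)\le\delta^{-1}+C\psi(k,N).$$
This proves (3.6). If $s>1/3$, then $\gamma/2<1$, and the same two facts bound the last term of (3.6) by $C\psi(k,N)$.

Finally, take $\delta$ to be the power of two in $[\delta_0,2\delta_0)$, where
$$\delta_0:=C_1\big(L^{-1}+(\lambda/L)^r\big)\quad\text{or}\quad\delta_0:=C_1\Big(L^{-1}+\big((\log NL)^{B+1}/L\big)^{2r/\gamma}\Big),$$
according as $s>1/3$ or $s\le1/3$. If $\delta>1/4$, the zero function already achieves the asserted error. Otherwise $\ell\le\log_2L$, and the number of queries is at most $L$ when $C_1$ is large. In the second case we use here that $k\le k^{\gamma/2}$. Since $2rs/\gamma=4rs^2/(1+s)$, we obtain (3.7) and (3.8). □

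## 4 The case $s>1$

Let $1<s\le S$ and $L\ge S$, where $S$ is an integer. The algorithm of this section needs to know $S$, but none of $s,q,M_0,M_1$. Constants in this section depend only on $s,S,q$. The first two steps are a form of the linearization in [3].

**QSSTEP1: Query the diagonal.** Ask for $g(i/L)$, $0\le i\le L$. Let $A$ be the largest absolute divided difference between neighboring points. If $A=0$, return the constant $g(0)$.

**QSSTEP2: Linearize.** Take an interval where $A$ is attained and bisect it $L$ times, keeping a half with the larger absolute increment. Let $[\alpha,\alpha+h]$ be the result. For any $v\in\Omega$, one further query gives the *measurement*
$$Y(v):=\frac{f(\alpha\mathbf 1+hv)-g(\alpha)}{g(\alpha+h)-g(\alpha)}.$$
By the mean value theorem, $Y(v)=(a\cdot v)g'(\xi_1)/g'(\xi_0)$ with $\xi_0,\xi_1\in[\alpha,\alpha+h]$ and $|g'(\xi_0)|\ge A$. Hence
$$|Y(v)-a\cdot v|\le\zeta:=M_0A^{-1}2^{-L\min(s-1,1)}. \tag{4.1}$$

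We locate the large entries of $a$ by descending a tree, as is customary for nonnegative data [4]. At each node we guess the right child from a quotient of two measurements, as in the one-sparse recovery of [12]. Positivity lets us check the guess with one more measurement, and it limits the number of wrong guesses.

Let $D:=\lceil1+\lambda^{1/4}\rceil$. After padding $a$ with zeros, identify its coordinates with the leaves of the $D$-ary tree of depth $\lceil\log_DN\rceil$. Identify each node with the set of leaves below it. The *search with threshold $\theta$* starts at the root and treats each visited node $I$ as follows.

1. Measure $m:=Y(\mathbf 1_I)$. If $m<\theta/2$, go no further below $I$. Otherwise call $I$ *active*. If $I=\{i\}$ is an active leaf, record $m$ as an estimate of $a_i$.
2. If $I$ is active and has children $I_0,\dots,I_{D-1}$, measure $y:=Y(\sum_j\frac jD\mathbf 1_{I_j})$. Let $j_*\in\{0,\dots,D-1\}$ be nearest to $Dy/m$.
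3. For such a node, measure $Y(\mathbf 1_{I\setminus I_{j_*}})$. If it is less than $\theta/2$, visit only $I_{j_*}$. Otherwise call $I$ a *fork* and visit all its children.

**QSSTEP3: Search for the large entries.** If $L\ge N$, record $Y(e_i)$ for every $i$. Otherwise run the searches with $\theta=1,1/2,1/4,\dots$, and stop as soon as $L$ measurements have been made.

**RSSTEP: Reconstruct.** Let $\tilde a$ consist of all recorded estimates, with zeros elsewhere. Let $\hat a$ be a probability vector nearest to $\tilde a$ in $\ell_1$, and return $\hat f(x):=(Q_Lg)(\hat a\cdot x)$.

**Lemma 4.1** *Let $0<\theta\le1$ and $k:=(M_1/\theta)^q$. If $\zeta\le\theta/(100D)$, then the search with threshold $\theta$ records every $i$ with $a_i\ge\theta$. It makes at most $C(D^3k+\psi(k,N)/\log D)$ measurements.*

**Proof:** A set containing an entry of size at least $\theta$ has measured mass at least $\theta/2$, so it is never discarded. This proves the first assertion.

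An active node has mass at least $\theta/4$. By (2.2), there are at most $C\min\{D^j,k\}$ active nodes of depth $j$. Their total number is therefore at most $C(k+\psi(k,N)/\log D)$.

Let $\mathcal T$ be the subtree of nodes of mass at least $\theta':=\theta/(100D^2)$. Suppose that an active internal node $I$ has at most one child in $\mathcal T$, and let $I_j$ be its heaviest child. Then $a(I\setminus I_j)\le\theta/(100D)$, and
$$|Dy-jm|\le D\,a(I\setminus I_j)+2D\zeta\le3\theta/100<m/2.$$
Thus $j_*=j$, and $I$ is not a fork. Every fork therefore has at least two children in $\mathcal T$. So there are fewer forks than leaves of $\mathcal T$, and there are at most $\nu(\theta')\le CD^2k$ such leaves.

The number of visited nodes is at most one, plus the number of active nodes, plus $D$ times the number of forks. Each visit costs at most three measurements. □

**Theorem 4.2** *Let $1<s\le S$. The algorithm makes at most $3L+1$ queries, and for every $f\in\mathcal R$,*
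$$\|f-\hat f\|_{C(\Omega)}\le CM_0\big(L^{-s}+M_1\epsilon_*(N,L)^{r}\big),\qquad\epsilon_*(N,L):=\begin{cases}\dfrac{\lambda}{L\log(1+\lambda)},&L<N,\\[2mm]0,&L\ge N.\end{cases}$$

**Proof:** The error is always at most $CM_0$, so we may assume that $L$ is large. If $A\le M_0L^{-s}$, all grid values lie within $M_0L^{-s}$ of $g(0)$. By (2.1), both $Q_Lg$ and $g$ are then within $CM_0L^{-s}$ of $g(0)$, and the theorem follows.

Suppose now that $A>M_0L^{-s}$. By (4.1), $\zeta\le L^{-s-2}/100$. Since
$$\|f-\hat f\|_{C(\Omega)}\le CM_0L^{-s}+2M_0\|a-\tilde a\|_1, \tag{4.2}$$
this settles the case $L\ge N$.

For $L<N$, put $\mu:=\lambda/\log(1+\lambda)\ge1$ and $k_0:=c_2L/\mu$, with $c_2\in(0,1)$ to be chosen. We may assume $k_0\ge M_1^q$, since otherwise $M_1\epsilon_*^r\ge c_2^r$ and the bound is trivial. In particular $\mu\le L$. As $D^3\le C\mu$, we also have $D\le L$.

Let $\theta\le1$ be the least power of two that is at least $\max\{M_1k_0^{-1/q},L^{-s-1}\}$. Lemma 4.1 applies to all thresholds down to $\theta$. The total cost of these searches is at most
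$$C\big(D^3k_0+\psi(k_0,N)/\log D\big)\le Cc_2\log(e/c_2)L,$$
because $\log(e+N/k_0)\le\lambda+\log(\mu/c_2)$ and $\log D\ge c\log(1+\lambda)$. For small $c_2$ this is less than $L$, so the search with threshold $\theta$ is completed.

At most $L$ entries are recorded, each with error at most $\zeta$, and all other entries are less than $\theta$. By (2.2),
$$\|a-\tilde a\|_1\le L\zeta+\theta\nu(\theta)\le L^{-s}+C\theta k_0\le C\big(L^{-s}+M_1k_0^{-r}\big).$$
Inserting this in (4.2) completes the proof. □

## 5 Lower bounds

We again normalize $M_0=1$, and put $s_*:=\min\{s,1\}$. If two members of $\mathcal R$ give the same answers to an algorithm, its worst case error is at least half their distance. All the pairs that concern the direction come from the following construction.

For an integer $1\le k<N$, let $w:=4^{-1/q}k^{-r}$ and
$$g_0(t):=\tfrac14w^{s-1}\min\{|t-\tfrac12|,w\}\quad(s\le1),\qquad g_0(t):=t/2\quad(s>1).$$
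Then $\|g_0\|_{C^s}\le1$. If $a,a'\in K$ and $\|a-a'\|_1\le4w$, then every function $g$ satisfies
$$\sup_{x\in\Omega}|g_0(a\cdot x)-g(a'\cdot x)|\ge w^{s_*-1}\|a-a'\|_1/32. \tag{5.1}$$
To see this, let $\sigma:=\operatorname{sign}(a-a')$ and consider the points $\frac12\mathbf 1$ and $\frac12\mathbf 1+\frac14(\sigma-(a'\cdot\sigma)\mathbf 1)$ of $\Omega$. At both points $a'\cdot x=1/2$, whereas $a\cdot x$ takes the values $1/2$ and $1/2+\|a-a'\|_1/4$.

For $u\in[-1,1]^k$, define
$$a(u):=e_1+\frac wk\sum_{i=1}^k(1+u_i)(e_{i+1}-e_1),\qquad\pi(x):=(x_{i+1}-x_1)_{i=1}^k.$$
Since $w\le1/4$ and $2w/k\le(2k)^{-1/q}$, we have $a(u)\in K$. Moreover,
$$(a(u)-a(0))\cdot x=\frac wk\,u\cdot\pi(x),\qquad\frac wk\|u\|_1\le\|a(u)-a(0)\|_1\le2w. \tag{5.2}$$

**Theorem 5.1** *For every $s>0$ and $N>2L\ge4$,*
$$E_L\ge cM_0\Big(L^{-s}+\min\Big\{1,\frac{\log N}{L\log L}\Big\}^{rs_*}\Big).$$

**Proof:** The first two arguments follow [3, §6.2]. Run the algorithm on the zero function. The first coordinates of its queries miss an open interval of length $1/(L+1)$. A bump $g$ of height $cL^{-s}$ on that interval gives two members $\pm g(x_1)$ of $\mathcal R$ with the same answers. Thus $E_L\ge cL^{-s}$.

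Next take $k=2L$, and let $x^1,\dots,x^L$ be the queries made on $g_0(a(0)\cdot x)$. An extreme point of
$$\{u\in[-1,1]^k:\ u\cdot\pi(x^i)=0,\ 1\le i\le L\}$$
has at least $L$ coordinates equal to $\pm1$. By (5.1) and (5.2), $E_L\ge cL^{-rs_*}$. This proves the theorem when $N\le L^{C_2}$, where $C_2:=4(7+r)$.

Suppose that $N>L^{C_2}$, and take $k:=\lceil C_2L\log L/\log N\rceil\le L$. By [11, Lemma 10.12], there are at least $((N-1)/(4k))^{k/2}$ subsets $V$ of $\{2,\dots,N\}$ of size $k$ whose pairwise intersections have size less than $k/2$. This number is at least $N^{k/4}$, which exceeds $p^L$ for $p:=16\lceil L^{1+r}\rceil$.

We maintain a family of surviving sets $V$, each with a probability vector $b^V$. Initially $b^V=\mathbf 1_V/k$. We shall ensure that $b^V\cdot x$ is independent of the survivor $V$ for every past query $x$. The answer given to $x$ is $g_0(a^V\cdot x)$, where $a^V:=(1-w)e_1+wb^V$.

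At a new query $x$, let $y_-$ and $y_+$ be the extreme values of $b^V\cdot x$. If they are equal, no change is needed. Otherwise divide $[y_-,y_+]$ into $p$ equal pieces and retain the sets whose values lie in a most populated piece. Suppose that this piece is in the lower half; the other case is symmetric. Fix one of the current vectors that attains $y_+$. Mixing each retained vector with it, with weight at most $2/p$, moves its value to the right endpoint of the piece. Earlier answers are unchanged.

After $L$ queries there are at least two survivors. Each satisfies $b^V\ge(1-\varepsilon)\mathbf 1_V/k$ with $\varepsilon:=L^{-r}/8$. Its support lies in the union of $V$ and the at most $L$ sets whose vectors were used for mixing, so it has size at most $2Lk$. The $j$th largest entry of $b^V$ is at most $1/j$ for $j\le2k$, and at most $2\varepsilon/j$ for $2k<j\le2Lk$. In both cases it is at most $(2k)^rj^{-1/q}$. Hence $(a^V)^*_{j+1}\le(2j)^{-1/q}$, and $a^V\in K$.

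For two survivors $V\ne V'$, we have $b^V(V\setminus V')\ge7/16$ and $b^{V'}(V\setminus V')\le1/8$. Thus $w/2\le\|a^V-a^{V'}\|_1\le2w$, and (5.1) gives $E_L\ge ck^{-rs_*}$. □

For $s<1/3$ we change the profile as well as the direction. We look for a new direction that keeps the projections of the query points far enough apart for a Hölder function to interpolate the old answers. Each pair of queries excludes a thin slab of directions.

The next lemma avoids all these slabs. It is a variational argument in the spirit of Bang's solution of the plank problem [1], with uniform control of the point obtained. Control of this kind is also needed when Bang's lemma is applied to the cube [15].

**Lemma 5.2** *Let $v_1,\dots,v_n$ be unit vectors and let $\vartheta>0$ satisfy $\vartheta\sum_j(v_i\cdot v_j)^2\le1/2$ for all $i$. For any real $c_1,\dots,c_n$ there is a vector $z$ with*
$$|v_j\cdot z|\le1+\log(2n),\qquad|v_j\cdot z+c_j|\ge\vartheta/6,\qquad1\le j\le n.$$

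**Proof:** Put $P_{ij}:=\vartheta(v_i\cdot v_j)^2$ and $W:=P+P^2+\cdots$. The entries of $W$ are nonnegative, its row sums are at most $1$, and $W_{ii}>0$. The identity $W=P+WP$ reads
$$(v_l\cdot v_i)^2+\sum_jW_{lj}(v_j\cdot v_i)^2=W_{li}/\vartheta. \tag{5.3}$$
Define
$$\varphi_l^\pm(z):=\pm v_l\cdot z+\sum_jW_{lj}e^{-|v_j\cdot z+c_j|},\qquad F(z):=\sum_l\big(e^{\varphi_l^+(z)}+e^{\varphi_l^-(z)}\big).$$
The function $F$ is coercive on the span of the $v_j$. Let $z$ minimize it there. Then $F(z)\le F(0)\le2ne$, which gives the first assertion.

Fix $i$, and put $y:=v_i\cdot z+c_i$ and $\tau:=\vartheta/3$. For $\varphi=\varphi_l^+$ or $\varphi_l^-$, write $\varphi(z\pm\tau v_i)=\varphi(z)+\beta\pm\alpha$. The function $e^{-|t|}$ is $1$-Lipschitz, so the Cauchy–Schwarz inequality and (5.3) give
$$\alpha^2\le\tau^2\Big(|v_l\cdot v_i|+\sum_jW_{lj}|v_j\cdot v_i|\Big)^2\le2\tau^2W_{li}/\vartheta.$$
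The function $e^{-|t|}+|t|$ has a $1$-Lipschitz derivative. Consequently, for $h\ge0$,
$$\tfrac12\big(e^{-|t+h|}+e^{-|t-h|}\big)-e^{-|t|}\le h^2/2-(h-|t|)_+.$$
We apply this to each term of $\varphi$, keeping the negative contribution only for $j=i$. With (5.3), this gives $\beta\le W_{li}\big(\tau^2/(2\vartheta)-\tau+|y|\big)$. Therefore
$$e^\beta\cosh\alpha\le e^{\beta+\alpha^2/2}\le\exp\big(W_{li}(|y|-\vartheta/6)\big).$$
If $|y|<\vartheta/6$, these factors are all at most $1$, and are less than $1$ for $l=i$. Then $F(z+\tau v_i)+F(z-\tau v_i)<2F(z)$, contrary to minimality. □

To treat arbitrary normals, we use a regularized form of Forster's radial isotropic position [9].

**Lemma 5.3** *Let $d_1,\dots,d_n\in\mathbb R^k$ include the $k$ coordinate vectors, let $c_1,\dots,c_n$ be real, and put $\Gamma:=1+\log(2n)$. There is $u\in[-1,1]^k$ with $\|u\|_1\ge k/(9\Gamma)$ and*
$$|d_j\cdot u|\le\min\Big\{\|d_j\|_2,\ \frac{216\,\Gamma^2n}k\,|d_j\cdot u+c_j|\Big\},\qquad1\le j\le n.$$

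**Proof:** For $\varepsilon>0$, consider the function
$$\log\det\Sigma-\operatorname{tr}\Sigma-\frac k{2n}\sum_j\log(d_j^T\Sigma d_j+\varepsilon)$$
on positive definite matrices. It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer. For $A:=\Sigma^{1/2}$, the stationarity condition becomes
$$I-A^2=\frac k{2n}\sum_j\frac{(Ad_j)(Ad_j)^T}{\|Ad_j\|_2^2+\varepsilon}.$$
Hence $0\preceq A\preceq I$ and $\operatorname{tr}A^2\ge k/2$. Let $\varepsilon\to0$ along a sequence for which $A$ converges, and denote the limit again by $A$. For those $j$ with $Ad_j\ne0$, put $v_j:=Ad_j/\|Ad_j\|_2$. In the limit, $\sum_jv_jv_j^T\preceq(2n/k)I$. Lemma 5.2 thus applies with $\vartheta=k/(4n)$.

Write $[z]:=\max_j|v_j\cdot z|$. Since the coordinate vectors are among the $d_j$, we have $\|Az\|_\infty\le[z]$. A standard Gaussian vector $Z$ satisfies
$$\mathbb E\|AZ\|_1\ge\sqrt{2/\pi}\,\operatorname{tr}A^2>k/4,\qquad\mathbb E[Z]\le\sqrt{2\log(2n)}\le\Gamma.$$
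So some $z_0$ has $\|Az_0\|_1>k[z_0]/(4\Gamma)$. After scaling, $[z_0]=8\Gamma^2$ and $\|Az_0\|_1\ge2k\Gamma$.

Let $z$ be given by Lemma 5.2 for the offsets $v_j\cdot z_0+9\Gamma^2c_j/\|Ad_j\|_2$, and set $u:=A(z_0+z)/(9\Gamma^2)$. Since $[z]\le\Gamma$, we have $\|u\|_1\ge k/(9\Gamma)$ and
$$|d_j\cdot u|\le\|Ad_j\|_2\le\|d_j\|_2,\qquad|d_j\cdot u+c_j|\ge\frac{k\|Ad_j\|_2}{216\,\Gamma^2n}.$$
These inequalities also hold when $Ad_j=0$. The first, applied to the coordinate vectors, gives $u\in[-1,1]^k$. □

**Theorem 5.4** *For $0<s\le1/3$ and $N>2L\ge4$,*
$$E_L\ge\frac{cM_0}{\log L}\,(L\log L)^{-4rs^2/(1+s)}.$$

**Proof:** By Theorem 5.1, we may assume that $s<1/3$ and that $L$ is large. Then $\gamma=(1+s)/(2s)>2$. Take $k:=\lceil C_3(L\log L)^{2/\gamma}\rceil$, with $C_3$ to be chosen. For large $L$ we have $k\le L$.

Let $x^1,\dots,x^L$ be the queries made on $f_0(x):=g_0(a(0)\cdot x)$. Apply Lemma 5.3 to the vectors $\pi(x^i-x^j)$, $i<j$, with offsets $(k/w)\,a(0)\cdot(x^i-x^j)$, together with the coordinate vectors with offset zero. There are $n\le L^2$ vectors, each of norm at most $2\sqrt k$. Let $u$ be the resulting point.

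Fix $i<j$, and put $D_0:=a(0)\cdot(x^i-x^j)$ and $D_1:=a(u)\cdot(x^i-x^j)$. By (5.2),
$$|D_1-D_0|\le\min\Big\{\frac{2w}{\sqrt k},\ \frac{216\,\Gamma^2L^2}k|D_1|\Big\}\le(2w)^{1-s}\Big(\frac{216\,\Gamma^2L^2}{k^\gamma}\Big)^s|D_1|^s,$$
where we used $\min\{X,Y\}\le X^{1-s}Y^s$. If $C_3$ is large, the right side is at most $w^{1-s}|D_1|^s$. It follows that
$$|f_0(x^i)-f_0(x^j)|\le\frac{w^{s-1}}4\min\{|D_0|,w\}\le\frac{w^{s-1}}4\big(\min\{|D_1|,w\}+|D_1-D_0|\big)\le\frac12|D_1|^s.$$

The truncated McShane extension
$$g(t):=\min\Big\{\tfrac14,\ \min_i\big(f_0(x^i)+\tfrac12|t-a(u)\cdot x^i|^s\big)\Big\}$$
therefore satisfies $g(a(u)\cdot x^i)=f_0(x^i)$ for all $i$, and $\|g\|_{C^s}\le3/4$. So $g(a(u)\cdot x)$ belongs to $\mathcal R$ and gives the same answers as $f_0$. By (5.1) and (5.2), the two functions are at distance at least $w^s/(288\,\Gamma)$. The definitions of $w$ and $k$ now give the theorem. □

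## 6 Concluding remarks

### 6.1 The remaining logarithms

Let $N>2L$. For $s>1/3$, the bounds (1.2) and (1.3), together with the trivial estimate $E_L\le M_0$, determine $E_L$ within a factor $C(\log L)^{r\min(s,1)}$, uniformly in $N$. They agree up to constants when $N/L$ is bounded, and whenever $L^{-s}$ is the dominant term in (1.2). For $s>1$ they also agree when $\log N\ge L^\varepsilon$ for a fixed $\varepsilon>0$.

For $s\le1/3$, our bounds agree up to a power of $\log N$. We have not determined the exact logarithmic factors outside the cases just listed.

### 6.2 Comparison with the monotone case

For monotone profiles and $s\le1$, Theorem 5.2 of [3] gives the error $O(L^{-1}+(\lambda/L)^{rs})$ from $O(L\log L)$ queries. When $s>1/3$ and $r\le1$, Theorem 3.4 reaches the same accuracy with $L$ queries and without monotonicity.

When $r>1$ or $s<1/3$, the lower bounds of §5 show that dropping monotonicity costs a power of $L$. In these ranges the assumption made in [3] cannot be removed without changing the rate.

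### 6.3 What the algorithms require

Like the algorithm of [3], that of §4 is universal over the classes with $1<s\le S$. The algorithm of §3 uses the parameters of the class, and we have bounded only its number of queries, not its computational cost. Both are analyzed for exact point values. We do not know whether (3.7) can be attained without knowledge of the parameters.

## References

[1] T. Bang, *A solution of the "plank problem"*, Proc. Amer. Math. Soc. **2** (1951), 990–993.

[2] R. Baraniuk, S. Foucart, D. Needell, Y. Plan and M. Wootters, *Exponential decay of reconstruction error from binary measurements of sparse signals*, arXiv:1407.8246.

[3] A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard, *Capturing ridge functions in high dimensions from point queries*, Constr. Approx. **35** (2012), 225–243.

[4] G. Cormode and S. Muthukrishnan, *An improved data stream summary: the count-min sketch and its applications*, J. Algorithms **55** (2005), 58–75.

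[5] M. Davenport, J. Laska, P. Boufounos and R. Baraniuk, *A simple proof that random matrices are democratic*, technical report, 2009.

[6] R. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[7] B. Doerr and S. Mayer, *The recovery of ridge functions on the hypercube suffers from the curse of dimensionality*, arXiv:1903.10223.

[8] M. Fornasier, K. Schnass and J. Vybíral, *Learning functions of few arbitrary linear parameters in high dimensions*, Found. Comput. Math. **12** (2012), 229–262.

[9] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci. **65** (2002), 612–625.

[10] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity **26** (2010), 629–640.

[11] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

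[12] P. Indyk, E. Price and D. P. Woodruff, *On the power of adaptivity in sparse recovery*, arXiv:1110.3850.

[13] A. Kolleck and J. Vybíral, *On some aspects of approximation of ridge functions*, arXiv:1406.1747.

[14] S. Mayer, T. Ullrich and J. Vybíral, *Entropy and sampling numbers of classes of ridge functions*, arXiv:1311.2005.

[15] G. Yehuda and A. Yehudayoff, *Slicing the hypercube is not easy*, preprint, 2021.

[16] T. Zaitseva, Yu. Malykhin and K. Ryutin, *Recovery of regular ridge functions on the ball*, arXiv:2102.13203.
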